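# Generic continuity of solutions to evolutionary monotone variational inequalities with applications to dynamic equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the continuity in time of solutions to evolutionary variational inequalities in $\mathbb R^m$ with a continuous, monotone and coercive operator and Mosco continuous constraints. Under a quantitative condition on the motion of the data at the instants where strict monotonicity fails, we prove that, for almost every constant toll added to the operator, the solution is unique at every instant and continuous. For strictly monotone operators the condition is void and no toll is exceptional. In a traffic network with a time-independent paramonotone cost, it suffices that capacities and demands be continuous and of bounded variation or, if the cost is Lipschitz, Hölder with exponent above $1/2$. Both thresholds are sharp on the Hölder scale. For Hölder data and a cost of cocoercive type we also find the critical Hölder exponent of the solution for almost every toll.

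**Keywords** Traffic equilibrium problems · Time-dependent variational inequalities · Continuity of solutions · Paramonotone operators · Generic uniqueness

## 1 Introduction

This paper takes up the main result of Barbagallo [4], according to which the solution to an evolutionary variational inequality is continuous when the operator is continuous and strongly monotone and the constraint sets vary continuously in Mosco's sense. Continuity was later studied for strictly pseudomonotone operators in Ref. [5], and Hölder and Lipschitz estimates under strong monotonicity are given in Refs. [14,19,23]. These assumptions force uniqueness, and path costs in a traffic network often violate them. Without uniqueness, continuous solutions are known for problems with special structure [9,13], or after a perturbation of Borwein–Preiss type [8].

Here we give up strict monotonicity and add to the operator a vector $b$, independent of time and of the flow, which we call a toll. At a fixed instant the solution is unique for almost every $b$, because monotone maps are single-valued almost everywhere [1]. For a typical $b$ this yields uniqueness only at almost every instant, and the solution may jump at the others. We give conditions under which a single null set of tolls serves for all instants, and we show that they are sharp in several respects. The closest results in spirit are those on segments in the boundary of a convex body [7,20] and those of Whitney [22] and Norton [18] on critical values along rough sets.

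In Sect. 2 we describe the model. In Sect. 3 we prove the main result (Theorem 2), which contains that of Ref. [4], and apply it to traffic networks (Corollary 1). Section 4 gives Hölder continuity under a cocoercivity condition (Theorem 4). Section 5 shows that the thresholds on the data and the Hölder exponent cannot be improved (Theorems 5 and 6).

## 2 The dynamic model

Consider a network with $m$ paths, $l$ Origin-Destination (O/D) pairs and pair-path incidence matrix $\Phi$. Given continuous capacities $\lambda,\mu:[0,T]\to\mathbb R^m_+$ and continuous demands $\rho:[0,T]\to\mathbb R^l_+$, the flows feasible at time $t$ form the set

$$\mathbf K(t)=\{F\in\mathbb R^m:\ \lambda(t)\le F\le\mu(t),\ \Phi F=\rho(t)\},\tag{1}$$

which we assume to be nonempty. Let $C(t,F)$ be the vector of path costs and let $b\in\mathbb R^m$ be a toll. Wardrop equilibria are the solutions to the evolutionary variational inequality (see Refs. [4,6])

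$$H(t)\in\mathbf K(t):\quad\langle C(t,H(t))+b,\,F-H(t)\rangle\ge0,\qquad\forall F\in\mathbf K(t).\tag{2}$$

We denote by $S(t,b)$ the set of solutions to (2) at time $t$.

Path costs often have the form $\Delta^\top\hat C(t,\Delta F)$, where $\Delta$ is the link-path incidence matrix and $\hat C$ is the link cost. Such a cost is not strictly monotone once two feasible flows produce the same link flows. It does inherit from $\hat C$ the following weaker property (see Ref. [10]).

**Definition 1** A monotone operator $A$ on a convex set is *paramonotone* if $\langle A(F)-A(G),F-G\rangle=0$ implies $A(F)=A(G)$.

Strictly monotone operators and gradients of differentiable convex functions are paramonotone.

We shall study (2) for any family of sets satisfying Mosco's condition:

**(M)** The sets $\mathbf K(t)\subseteq\mathbb R^m$ are nonempty, closed and convex. Whenever $t_n\to t$, each point of $\mathbf K(t)$ is the limit of a sequence $F_n\in\mathbf K(t_n)$, and each cluster point of a sequence $F_n\in\mathbf K(t_n)$ lies in $\mathbf K(t)$.

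Under (M) the set $\Gamma=\{(t,F):F\in\mathbf K(t)\}$ is closed. Norms are Euclidean, $B_R$ is the closed ball of radius $R$ about the origin, $|E|$ is the Lebesgue outer measure of $E$, and $\mathcal H^s$ is the Hausdorff measure.

## 3 Continuity for evolutionary monotone variational inequalities

The result to be extended is Theorem 6 of Ref. [4].

**Theorem 1** *Let* (M) *hold, and let $C$ be continuous, of at most linear growth in $F$, and strongly monotone in $F$ uniformly in $t$. Then, for $b=0$, problem* (2) *has a unique solution, which is continuous on $[0,T]$.*

We replace the assumptions on $C$ by the following one.

**(A)** The operator $C:\Gamma\to\mathbb R^m$ is continuous and each $C(t,\cdot)$ is monotone on $\mathbf K(t)$. If $\mathbf K(t)$ is unbounded, there is $F_0\in\mathbf K(t)$ such that $\langle C(t,F)-C(t,F_0),F-F_0\rangle/\|F-F_0\|\to+\infty$ as $\|F\|\to+\infty$ in $\mathbf K(t)$.

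The first lemma is standard and reduces continuity to uniqueness at every instant.

**Lemma 1** *Under* (M) *and* (A) *the sets $S(t,b)$ are nonempty and convex, and $S$ has closed graph. If, for some $b$, $S(t,b)=\{H(t)\}$ for every $t$, then $H$ is continuous.*

*Proof* Existence follows from the classical theorems for compact sets and for coercive operators (Ref. [11], Chap. I). By Minty's Lemma (Ref. [11], Chap. III), $H\in S(t,b)$ if and only if $H\in\mathbf K(t)$ and $\langle C(t,F)+b,F-H\rangle\ge0$ for all $F\in\mathbf K(t)$. This gives convexity. The graph is closed because (M) allows us to pass to the limit in (2).

Suppose that $t_n\to t$ and $\|H(t_n)-H(t)\|\ge2\varepsilon>0$. Choose $G_n\in\mathbf K(t_n)$ with $G_n\to H(t)$. For large $n$ there is $\theta_n\in[0,1]$ such that $W_n=(1-\theta_n)G_n+\theta_nH(t_n)$ satisfies $\|W_n-G_n\|=\varepsilon$. Along a subsequence, $\theta_n\to\theta$ and $W_n\to W\in\mathbf K(t)$. Given $F\in\mathbf K(t)$, take $F_n\in\mathbf K(t_n)$ with $F_n\to F$. Minty's Lemma at $t_n$ gives

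$$\langle C(t_n,F_n)+b,F_n-W_n\rangle\ge(1-\theta_n)\langle C(t_n,F_n)+b,F_n-G_n\rangle .$$

The right-hand side tends to $(1-\theta)\langle C(t,F)+b,F-H(t)\rangle\ge0$. Hence $W\in S(t,b)$, although $\|W-H(t)\|=\varepsilon$. This is a contradiction. □

Our remaining assumptions concern only the points where strict monotonicity fails.

**Definition 2** Let $D(t)$ be the set of $F\in\mathbf K(t)$ such that $\langle C(t,F)-C(t,G),F-G\rangle=0$ for some $G\in\mathbf K(t)\setminus\{F\}$. The set of *degenerate instants* is $Z=\{t:D(t)\ne\emptyset\}$.

For $d:Z\times Z\to[0,+\infty)$ and $E\subseteq Z$ put $d(E)=\sup_{s,t\in E}d(s,t)$. We call $d$ *negligible* if, for every $\varepsilon>0$, $Z$ is the union of countably many sets $E_i$ with $\sum_i d(E_i)^2<\varepsilon$.

For example, $d(s,t)=L|t-s|^\alpha$ is negligible if $\alpha>1/2$, and also if $\alpha=1/2$ and $|Z|=0$.

For a closed convex set $\mathbf K$ and $n\in\mathbb R^m$, let $\mathbf K[n]$ be the set of maximizers of $\langle n,\cdot\rangle$ on $\mathbf K$. Thus

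$$H\in S(t,b)\iff H\in\mathbf K(t)[-C(t,H)-b].\tag{3}$$

Let $d_H$ be the Hausdorff distance, taken to be $0$ between two empty sets and $+\infty$ if exactly one set is empty. Put

$$d_*(\mathbf K,\mathbf K')=\sup_{n\in\mathbb R^m}d_H(\mathbf K[n],\mathbf K'[n]).$$

For compact sets this is the Demyanov distance (see Ref. [12]). The choice $n=0$ shows that $d_H\le d_*$.

For linear programs with a fixed constraint matrix, the optimal set is Lipschitz in the right-hand side, with a constant independent of the objective (Ref. [21], Theorem 10.5). Hence the sets (1) satisfy

$$d_*(\mathbf K(t),\mathbf K(s))\le\Lambda\,\|(\lambda,\mu,\rho)(t)-(\lambda,\mu,\rho)(s)\|,\tag{4}$$

where $\Lambda$ depends only on $\Phi$. In particular they satisfy (M).

**Lemma 2** *Let $F\in\mathbf K[n]$ and $G\in\mathbf K'[n']$. Then, whenever the distance involved is finite,*

$$-\langle n-n',F-G\rangle\le d_H(\mathbf K,\mathbf K')(\|n\|+\|n'\|),\tag{5}$$

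$$-\langle n-n',F-G\rangle\le d_*(\mathbf K,\mathbf K')\,\|n-n'\|.\tag{6}$$

*Proof* Adding $\langle n,G-F\rangle\le\|n\|\operatorname{dist}(G,\mathbf K)$ and $\langle n',F-G\rangle\le\|n'\|\operatorname{dist}(F,\mathbf K')$ gives (5). For (6), choose $F'\in\mathbf K'[n]$ with $\|F-F'\|\le d_*(\mathbf K,\mathbf K')$. Since $\langle n-n',F'-G\rangle\ge0$, the left-hand side is at most $\langle n-n',F'-F\rangle$. □

The next lemma is the key step. It uses Minty's change of variables [15], here $(b,F)\mapsto F-b$, in a packing argument modelled on that of Ewald, Larman and Rogers [7].

**Lemma 3** *Let $R,\eta,\delta>0$. Let $\mathcal F$ be a family of pairs $(b,I)$, where $b\in B_R$ and $I\subseteq B_R$ is a closed segment of length $3\eta$. Suppose that*

$$\langle b-b',F-G\rangle\le\delta^2+\delta\|b-b'\|+\delta\operatorname{dist}(I,I')\tag{7}$$

*for all $(b,I),(b',I')\in\mathcal F$, $F\in I$ and $G\in I'$. Then the vectors $b$ occurring in $\mathcal F$ form a set of outer measure at most $c\,\delta^2$, where $c=c(m,R,\eta)$.*

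*Proof* We may assume $\delta<1$. Let $I_0$ be the middle third of $I$, and call the open $\delta$-neighbourhood of $I_0-b$ the tube of $(b,I)$. Each tube lies in $B_{2R+1}$ and has volume at least $c_1\eta\delta^{m-1}$, with $c_1=c_1(m)>0$. So a subfamily with pairwise disjoint tubes has at most $c_2\delta^{1-m}$ members, with $c_2=c_2(m,R,\eta)$. Fix such a subfamily of largest cardinality.

Let $(b,I)\in\mathcal F$. Its tube meets the tube of some selected pair $(b',I')$. Hence there are $F\in I_0$ and $G\in I_0'$ with $\|(F-G)-(b-b')\|<2\delta$. Put $u=\|F-G\|$ and $v=\|b-b'\|$. By (7),

$$u^2+v^2<4\delta^2+2\langle b-b',F-G\rangle\le6\delta^2+2\delta u+2\delta v.$$

Thus $(u-\delta)^2+(v-\delta)^2<8\delta^2$, and so $u,v<4\delta$.

Let $e'$ be a unit vector parallel to $I'$. Both points $G\pm\eta e'$ lie in $I'$, and applying (7) to them gives

$$\eta\,|\langle b-b',e'\rangle|\le9\delta^2+uv\le25\delta^2 .$$

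Therefore $b$ lies in a box determined by $(b',I')$, with one side of length $50\delta^2/\eta$ and $m-1$ sides of length $8\delta$. These boxes have total volume at most $50\cdot8^{m-1}c_2\delta^2/\eta$. □

By a *modulus* we mean a continuous, concave, nondecreasing function $\omega$ on $[0,+\infty)$ with $\omega(0)=0$ and $\omega(u)\ge u$. We associate with it

$$\psi(u)=u^2/\omega(u),\qquad\psi(0)=0.$$

Since $\omega(u)/u$ is nonincreasing, $\psi$ is an increasing homeomorphism of $[0,+\infty)$, and $\psi(u)\le u$. If $\omega(u)=Lu$, then $\psi(u)=u/L$.

We can now state the main result.

**Theorem 2** *Assume* (M) *and* (A). *Let $d$ be a negligible function such that*

$$\langle C(t,F)-C(s,G),F-G\rangle\ge-d(s,t)^2\tag{8}$$

*for all $s,t\in Z$, $F\in D(t)$ and $G\in D(s)$. Assume also one of the following conditions.*

(a) *For all $s,t\in Z$, $\ d_H(\mathbf K(t),\mathbf K(s))\le d(s,t)^2$.*

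(b) *Each $C(t,\cdot)$ is paramonotone, and there is a modulus $\omega$ such that, for all $s,t,F,G$ as in* (8),

$$\|C(t,F)-C(s,G)\|\le\omega\big(\|F-G\|+d(s,t)\big),\qquad d_*(\mathbf K(t),\mathbf K(s))\le\psi(d(s,t)).$$

*Then there is a meagre set $N\subset\mathbb R^m$ of Lebesgue measure zero such that, for every $b\notin N$, problem* (2) *has exactly one solution $H(t)$ at every $t\in[0,T]$, and $H\in C([0,T],\mathbb R^m)$. If $Z=\emptyset$, then $N=\emptyset$.*

*Proof* Let $N$ be the set of $b$ such that $S(t,b)$ has more than one point for some $t$. By Lemma 1 the conclusion holds for $b\notin N$, so it remains to estimate $N$.

If $F\ne G$ belong to $S(t,b)$, adding the two variational inequalities and using monotonicity gives

$$\langle C(t,F)-C(t,G),F-G\rangle=0.\tag{9}$$

In this case $t\in Z$ and $S(t,b)\subseteq D(t)$. In particular $N=\emptyset$ if $Z=\emptyset$.

For $k\in\mathbb N$ and $E\subseteq Z$, let $N_k(E)$ be the set of $b\in B_k$ such that $S(t,b)\cap B_k$ contains a segment of length $3/k$ for some $t\in E$. By Lemma 1, each $N_k(Z)$ is compact and $N=\bigcup_kN_k(Z)$. We claim that

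$$|N_k(E)|\le c_k\,d(E)^2,\tag{10}$$

with $c_k$ independent of $E$.

Fix $\delta>d(E)$. Let $I\subseteq S(t,b)\cap B_k$ and $I'\subseteq S(s,b')\cap B_k$ be segments of length $3/k$, where $s,t\in E$ and $b,b'\in B_k$. For $F\in I$ and $G\in I'$ put

$$n=-C(t,F)-b,\qquad n'=-C(s,G)-b'.$$

By (3), $F\in\mathbf K(t)[n]$ and $G\in\mathbf K(s)[n']$. By (8),

$$\langle b-b',F-G\rangle\le\delta^2-\langle n-n',F-G\rangle.\tag{11}$$

Suppose that (a) holds. Since $\Gamma\cap([0,T]\times B_k)$ is compact, $\|n\|$ and $\|n'\|$ are bounded by a constant $M_k$. Then (5) and (11) give

$$\langle b-b',F-G\rangle\le(1+2M_k)\delta^2.$$

Suppose that (b) holds. By (9) and paramonotonicity, $C(t,\cdot)$ is constant on $I$ and $C(s,\cdot)$ is constant on $I'$. We may therefore evaluate these costs at a pair of nearest points of the two segments. With $r=\operatorname{dist}(I,I')$ we obtain

$$\|C(t,F)-C(s,G)\|\le\omega(r+\delta)\le(r+\delta)\,\omega(\delta)/\delta .$$

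Now (6) and (11) give

$$\langle b-b',F-G\rangle\le\delta^2+\psi(\delta)\Big(\|b-b'\|+(r+\delta)\frac{\omega(\delta)}{\delta}\Big)\le2\delta^2+\delta\|b-b'\|+\delta r .$$

In both cases (7) holds with $\delta$ multiplied by a constant independent of $E$. Lemma 3 yields $|N_k(E)|\le c_k\delta^2$, and letting $\delta\downarrow d(E)$ proves (10).

If $Z=\bigcup_iE_i$, then $|N_k(Z)|\le c_k\sum_id(E_i)^2$. As $d$ is negligible, $|N_k(Z)|=0$. A compact null set is nowhere dense, so $N$ is null and meagre. □

*Remark 1* Under the assumptions of Theorem 1, condition (A) holds and $Z=\emptyset$. Then (8) and (a) are void, and Theorem 2 gives Theorem 1 without the growth condition. In general $Z$ may be all of $[0,T]$.

*Remark 2* A single degenerate instant can make the toll $b=0$ exceptional. Take $T=1$, $\mathbf K(t)=\{F\in\mathbb R^2_+:F_1+F_2=1\}$ and

$$C(t,F)=(t-\tfrac12)^2F+(t,\tfrac12).$$

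Here $Z=\{1/2\}$, and Theorem 2(a) applies with $d=0$. Since $C_1-C_2$ has the sign of $t-1/2$, for $b=0$ the flow $H_1$ jumps from $1$ to $0$ at $t=1/2$. In particular, the continuity statement for degenerate matrices, in the form quoted in Sect. 3 of Ref. [4], needs an exceptional set or a further assumption.

We turn to traffic networks. Let $X$ be a compact convex set containing all the sets (1), and consider on $[0,T]\times X$ the cost

$$C(t,F)=C_0(F)+\Delta^\top\hat C(t,\Delta F).\tag{12}$$

Here $C_0$ is continuous and paramonotone, and $\Delta$ is any matrix, possibly zero. The operator $\hat C$ is continuous and strongly monotone in its second variable, with a constant $\nu>0$ independent of $t$. It also satisfies $\|\hat C(t,f)-\hat C(s,f)\|\le\|w(t)-w(s)\|$ for some continuous vector-function $w$. We collect the data in the curve $q=(\lambda,\mu,\rho,w)$.

**Corollary 1** *For the constraints* (1) *and the cost* (12), *the conclusion of Theorem 2 holds in each of the following cases:*

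(i) *$\mathcal H^1(q([0,T]))<+\infty$, for instance if $q$ has bounded variation;*

(ii) *$C$ is Lipschitz in $F$, uniformly in $t$, and $\mathcal H^2(q([0,T]))=0$, for instance if $q$ is Hölder with exponent greater than $1/2$.*

*Proof* Put $e=\|q(t)-q(s)\|$ and $z=\|\Delta(F-G)\|$. Then

$$\langle C(t,F)-C(s,G),F-G\rangle\ge\langle C_0(F)-C_0(G),F-G\rangle+\nu z^2-ez\ge-\frac{e^2}{4\nu}.$$

For $s=t$, the first inequality shows that $C(t,\cdot)$ is paramonotone. Thus (A) holds.

By uniform continuity there is a modulus $\omega_0$ with $\|C(t,F)-C(t,G)\|\le\omega_0(\|F-G\|)$ on $[0,T]\times X$. In case (ii) we take $\omega_0$ linear. With $\omega(u)=\omega_0(u)+\|\Delta\|u$ we have

$$\|C(t,F)-C(s,G)\|\le\omega(\|F-G\|+e).$$

Let $\Lambda_1=\max\{1,\Lambda,(4\nu)^{-1/2}\}$ and $d(s,t)=\psi^{-1}(\Lambda_1e)$. Since $d(s,t)\ge\Lambda_1e$, condition (8) holds, and so does (b), by (4).

Finally, let $Q\subseteq q([0,T])$ have diameter $r$. Then $d(Z\cap q^{-1}(Q))\le u$, where $u=\psi^{-1}(\Lambda_1r)$, and $u^2=\Lambda_1r\,\omega(u)$. This quantity is $o(r)$ as $r\to0$, and in case (ii) it is a constant multiple of $r^2$. Covering $q([0,T])$ by small sets $Q$ as in the definition of Hausdorff measure shows that $d$ is negligible. □

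*Remark 3* Only the image of $q$ matters. For a time-independent cost, constant capacities and one O/D pair, case (i) covers every continuous demand. Case (ii) covers, almost surely, data that are Lipschitz functions of a finite-dimensional Brownian motion, whose range is $\mathcal H^2$-null (Ref. [16], Chap. 4).

## 4 Hölder continuity for evolutionary monotone variational inequalities

The assumption on the cost in this section is suggested by the following theorem of Azagra and Mudarra, which we use in the form given in Ref. [3], Theorem 4.11.

**Theorem 3** *Let $0<\beta\le1$, $E\subseteq\mathbb R^n$, $\varphi:E\to\mathbb R$ and $P:E\to\mathbb R^n$. There is a convex differentiable function $f$ on $\mathbb R^n$, with globally $\beta$-Hölder gradient, such that $f=\varphi$ and $\nabla f=P$ on $E$ if and only if, for some $\kappa>0$,*

$$\varphi(x)-\varphi(x')-\langle P(x'),x-x'\rangle\ge\kappa\|P(x)-P(x')\|^{1+1/\beta},\qquad\forall x,x'\in E.\tag{13}$$

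**Theorem 4** *Let $\alpha,\beta\in(0,1]$ satisfy $\gamma:=\alpha(1+\beta)>1$, and let $\kappa,M>0$. Let $\mathbf K(t)$ be nonempty, compact and convex, with $d_*(\mathbf K(t),\mathbf K(s))\le M|t-s|^\alpha$. Let $C$ be continuous on $\Gamma$ and satisfy*

$$\langle C(t,F)-C(s,G),F-G\rangle\ge\kappa\|C(t,F)-C(s,G)\|^{1+1/\beta}-M|t-s|^\gamma\tag{14}$$

*for all $(t,F),(s,G)\in\Gamma$. Then, for almost every $b$, problem* (2) *has exactly one solution $H(t)$ at every $t$, and $H$ is Hölder continuous with every exponent less than $(\gamma-1)/2$.*

*Proof* Conditions (M) and (A) hold, and all the sets $\mathbf K(t)$ lie in some ball $B_R$. Let $F\in S(t,b)$ and $G\in S(s,b')$, and put $p=\|C(t,F)-C(s,G)\|$. By (3), (6) and (14),

$$\langle b-b',F-G\rangle\le M|t-s|^\gamma-\kappa p^{1+1/\beta}+M|t-s|^\alpha\big(p+\|b-b'\|\big).$$

By Young's inequality, $M|t-s|^\alpha p-\kappa p^{1+1/\beta}$ is at most a constant multiple of $|t-s|^\gamma$. Since $\alpha\ge\gamma/2$, there is $c_1>0$ such that

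$$\langle b-b',F-G\rangle\le\delta^2+\delta\|b-b'\|\quad\text{whenever }\delta\ge c_1|t-s|^{\gamma/2}.\tag{15}$$

We now vary one toll at a time, as in the isolation lemma of Ref. [17]. Let $J\subseteq[0,T]$ be a closed interval of positive length, let $\delta=c_1|J|^{\gamma/2}$ and let $\eta\ge8\delta$. For $1\le i\le m$, let $E(J,i,\eta)$ be the set of $b$ for which there are $s,t\in J$, $F\in S(t,b)$ and $G\in S(s,b)$ with $F_i-G_i\ge\eta$. This set is closed by Lemma 1.

Fix $t_0\in J$ and a line $b^0+\mathbb Re_i$, where $e_i$ is the $i$-th coordinate vector. For each $\tau$, let $u(\tau)$ be the $i$-th coordinate of some point of $S(t_0,b^0+\tau e_i)$. By (15) with $\delta=0$, the function $u$ is nonincreasing. Moreover $|u|\le R$.

Put $\sigma=8\delta^2/\eta$, so that $\delta^2/\sigma+\delta\le\eta/4$. If $b^0+\tau e_i\in E(J,i,\eta)$, with $F$ and $G$ as above, two applications of (15) give

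$$u(\tau+\sigma)\le G_i+\eta/4,\qquad u(\tau-\sigma)\ge F_i-\eta/4 .$$

Hence $u(\tau-\sigma)-u(\tau+\sigma)\ge\eta/2$. The function $\tau\mapsto u(\tau-\sigma)-u(\tau+\sigma)$ is nonnegative and has integral at most $4\sigma R$. So such values of $\tau$ form a set of measure at most $8\sigma R/\eta=64R\delta^2/\eta^2$. By Fubini's theorem,

$$|E(J,i,\eta)\cap[-k,k]^m|\le64R\,(2k)^{m-1}c_1^2\,|J|^\gamma\eta^{-2}.\tag{16}$$

Divide $[0,T]$ into $2^n$ equal intervals $J$ and take $\eta_n=n2^{-n(\gamma-1)/2}$. The requirement $\eta_n\ge8\delta$ is met for large $n$. The sum of (16) over these intervals and over $i$ is $O(n^{-2})$ for each $k$. By the Borel–Cantelli lemma, for almost every $b$ and all large $n$,

$$\operatorname{diam}\bigcup_{t\in J}S(t,b)\le\sqrt m\,\eta_n$$

for each of the $2^n$ intervals $J$. Thus every $S(t,b)$ is a singleton $\{H(t)\}$, and $\|H(t)-H(s)\|\le2\sqrt m\,\eta_n$ whenever $|t-s|\le2^{-n}T$ and $n$ is large. The assertion follows. □

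*Remark 4* By (4), the sets (1) satisfy the assumption of Theorem 4 when $\lambda,\mu,\rho$ are $\alpha$-Hölder. By Theorem 3 with $E=\mathbb R^m$, condition (14) holds if $C=\nabla f$, where $f$ is convex on $\mathbb R^m$ with $\beta$-Hölder gradient. Thus Lipschitz data and a Lipschitz cost of this kind give, for almost every toll, an equilibrium that is Hölder with every exponent below $1/2$, however degenerate $f$ may be.

## 5 Sharpness of the assumptions

In this section $T=1$. We begin with two elementary examples.

*Remark 5* Condition (8) cannot be omitted: take two paths, $F_1+F_2=1$ and $C(t,F)=(t,1/2)$. Paramonotonicity cannot be omitted from Theorem 2(b) or from Corollary 1 either: take three paths, $F_1+F_2=1$, $F_3=t$, and the affine monotone cost $C(F)=(F_3,1/2,1-F_1)$. In both examples $F\ge0$ and the upper capacities are inactive. We have $C_1-C_2=t-1/2$ on $\mathbf K(t)$, so the equilibrium jumps whenever $|b_1-b_2|<1/2$.

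We shall produce the same jump with a time-independent gradient cost, using only the roughness of the demand. The idea is that of Whitney's critical arc [22], and the lacunary construction below is a variant of Assouad's embedding [2].

**Lemma 4** *Let $1/2\le\alpha<1$ and $\alpha'=1-\alpha$. For some $n$ there are an $\alpha$-Hölder map $g:[0,1]\to\mathbb R^n$, an $\alpha'$-Hölder map $p:[0,1]\to\mathbb R^n$ and a function $V:[0,1]\to\mathbb R$ such that*

$$V(s)-V(t)-\langle p(t),g(s)-g(t)\rangle\ge|s-t|/12,\qquad\forall s,t\in[0,1].\tag{17}$$

*Proof* Let $J$ be a large integer and $n=2J$. Identify $\mathbb R^n$ with $\mathbb C^J$, so that $\langle z,z'\rangle=\operatorname{Re}\sum_j\bar z_jz_j'$. Let $\mathbf e_k$ be the coordinate vector of $\mathbb C^J$ whose index is congruent to $k$ modulo $J$. Put

$$g(t)=\sum_{k\ge0}2^{-k\alpha}e^{i2^kt}\mathbf e_k,\qquad p(t)=\sum_{k\ge0}2^{-k\alpha'}e^{i2^kt}\mathbf e_k .$$

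Fix $s\ne t$ and set

$$h=|s-t|,\quad k_0=\log_2(1/h),\quad m_k=\min\{1,2^kh\},\quad x_k=2^{-\alpha'|k-k_0|}.$$

Since $\alpha'\le\alpha$, we have

$$2^{-k\alpha}m_k\le h^\alpha x_k,\qquad2^{-k\alpha'}m_k\le h^{\alpha'}x_k,\qquad\sum_kx_k\le\sum_kx_k^{1/2}\le c_0,\tag{18}$$

where $c_0$ depends only on $\alpha$. As $|e^{i2^ks}-e^{i2^kt}|\le2m_k$, the Hölder estimates for $g$ and $p$ follow.

Let $g_N,p_N$ be the partial sums and let $V_N(t)=\int_0^t\langle p_N,g_N'\rangle\,du$. Then

$$V_N(s)-V_N(t)-\langle p_N(t),g_N(s)-g_N(t)\rangle=\sum_{\substack{0\le k,j\le N\\k\equiv j\ (\mathrm{mod}\ J)}}2^{-k\alpha'-j\alpha}\operatorname{Re}R_{kj},\tag{19}$$

where

$$R_{kj}=\int_t^s\big(e^{-i2^ku}-e^{-i2^kt}\big)\big(e^{i2^ju}\big)'\,du .$$

The diagonal terms of (19) equal $2^{-k}(1-\cos2^kh)\ge0$. For $k=\lfloor k_0\rfloor$ we have $1/2<2^kh\le1$. Since $1-\cos x\ge x^2/3$ on $[0,1]$, this term is at least $h/6$.

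For $k\ne j$ we claim that $|R_{kj}|\le6m_km_j$. If $2^jh\le1$, this follows by bounding the integrand. If $2^kh\le1$, it follows in the same way after integrating by parts with the primitive $e^{i2^ju}-e^{i2^js}$. In the remaining case $m_k=m_j=1$, and direct integration gives

$$|R_{kj}|\le\frac{2\cdot2^j}{|2^j-2^k|}+2\le6 .$$

Off the diagonal we have $|k-j|\ge J$, so $x_kx_j\le2^{-\alpha'J/2}(x_kx_j)^{1/2}$. By (18), the absolute values of the off-diagonal terms add up to at most $6c_0^2\,2^{-\alpha'J/2}h$. We fix $J$, depending only on $\alpha$, so that this is at most $h/12$.

The series in (19) converges absolutely. Taking $t=0$ shows that $V_N$ converges pointwise to a function $V$, and letting $N\to\infty$ gives (17). □

**Theorem 5** *Let $0<\beta\le1$ and $\alpha=1/(1+\beta)$. There is a traffic network with constant capacities, $\alpha$-Hölder demands and cost $C=\nabla f$, where $f$ is convex on $\mathbb R^m$ with $\beta$-Hölder gradient, having the following property. For every $b$ with $|b_1-b_2|<1/2$, no continuous function solves* (2), *even for almost every $t$.*

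*Proof* Take $g,p,V$ from Lemma 4. After adding a constant vector to $g$, we may assume that its components take values in $(0,a)$ for some $a>1$. Adding (17) to the same inequality with $s$ and $t$ exchanged shows that $g$ is injective. On $E=[0,1]\times g([0,1])$ we can therefore define

$$\varphi(y,g(t))=ty+24V(t),\qquad P(y,g(t))=(t,24p(t)).$$

For $x=(y,g(s))$ and $x'=(y',g(t))$, (17) gives

$$\varphi(x)-\varphi(x')-\langle P(x'),x-x'\rangle\ge(s-t)y+2|s-t|\ge|s-t| .$$

Moreover $\|P(x)-P(x')\|\le c|s-t|^{\alpha'}$ and $\alpha'(1+1/\beta)=1$. Hence (13) holds. Theorem 3 provides a convex function $f_0$ on $\mathbb R^{1+n}$, with $\beta$-Hölder gradient, such that

$$\partial_yf_0(y,g(t))=t,\qquad\forall y,t\in[0,1].$$

Take $m=n+2$ paths with $\lambda=0$ and $\mu=(a,\dots,a)$. Paths 1 and 2 connect an O/D pair with demand $1$. For $1\le j\le n$, path $j+2$ is the only path of an O/D pair with demand $g_j(t)$. Thus $\mathbf K(t)=\{(y,1-y,g(t)):0\le y\le1\}$. Put

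$$f(F)=f_0(F_1,F_3,\dots,F_m)+\tfrac12F_2+a_1\sum_{r=1}^mF_r,$$

with $a_1$ so large that all costs are positive on feasible flows. Then $C_1-C_2=t-1/2$ on $\mathbf K(t)$. With $t_*=1/2+b_2-b_1\in(0,1)$, problem (2) forces $H_1(t)=1$ for $t<t_*$ and $H_1(t)=0$ for $t>t_*$. □

*Remark 6* Theorem 5 shows that Theorem 4 fails for $\alpha(1+\beta)=1$. For $\beta=1$, it shows that the exponent $1/2$ is not admissible in Corollary 1(ii), and that $\mathcal H^2=0$ cannot be weakened to $\mathcal H^2<+\infty$. Letting $\beta$ be small, we see that no Hölder condition with exponent less than $1$ can replace bounded variation in Corollary 1(i).

Finally we show that the exponent in Theorem 4 cannot be raised. The cost in this example depends on time.

**Theorem 6** *Let $\alpha,\beta\in(0,1]$ and $\gamma=\alpha(1+\beta)>1$. On $\mathbf K=\{F\in\mathbb R^2_+:F_1+F_2=1\}$ there is a Lipschitz cost satisfying* (14) *such that, whenever $0<b_2-b_1<1$, the solution to* (2) *is unique but not Hölder continuous with any exponent greater than $(\gamma-1)/2$.*

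*Proof* For $n\ge1$ put

$$T_n=[2^{-n},2^{-n+1}],\qquad\varepsilon_n=2^{-n^2},\qquad v_n=2^{n+3},\qquad\eta_n=\varepsilon_n^{(\gamma-1)/2}v_n^{-\gamma/2}.$$

Let $\chi_n$ equal $1$ on the middle half of $T_n$, vanish at the endpoints and be affine in between. Let $\zeta(u)=\operatorname{dist}(u,2\mathbb Z)$. Define $C(t,F)=(\xi(t,F_1),0)$, where $\xi(0,y)=y$ and

$$\xi(t,y)=y+\chi_n(t)(1-\varepsilon_n)\,\eta_n\,\zeta(y/\eta_n-v_nt),\qquad t\in T_n.$$

For $t\in T_n$, the slopes of $\xi(t,\cdot)$ lie in $[\varepsilon_n,2]$, so the solution is unique. On $T_n$, the Lipschitz constant of $\xi$ in $t$ is at most $2\eta_nv_n$. These constants tend to zero, and we let $L$ be their supremum.

*Verification of* (14). Put $h=|t-s|$, $z=|y-y'|$, $Y=\xi(t,y)-\xi(s,y')$ and $Q=Y(y-y')$.

Suppose that $s,t\in T_n$, and let $a=2\eta_nv_nh$. Then $Q\ge\varepsilon_nz^2-az$. Also $Q\ge0$ unless $z\le\eta_n$, because $0\le\xi(t,y)-y\le\eta_n$ on $T_n$. Therefore

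$$-Q\le\min\{a^2/\varepsilon_n,\ a\eta_n\}\le(a^2/\varepsilon_n)^{\gamma-1}(a\eta_n)^{2-\gamma}=2^\gamma h^\gamma .$$

If $s$ and $t$ lie in no common $T_n$, there is an instant between them at which $\xi$ is the identity in $y$. Then $Q\ge z^2-Lhz\ge-L^2h^2/4$. So $Q\ge-M_0h^\gamma$ in all cases, for a suitable constant $M_0$.

Now $Y$ differs by at most $Lh$ from $\xi(t,y)-\xi(t,y')$, which has the sign of $y-y'$ and absolute value at most $2z$. If $|Y|\ge2Lh$, it follows that $Q\ge Y^2/4$. Otherwise $Y^2/4\le L^2h^\gamma$. In either case

$$Q\ge Y^2/4-(M_0+L^2)h^\gamma.$$

Since $Y$ is bounded and $1+1/\beta\ge2$, this implies (14).

*Oscillation of the solution.* Let $\tau=b_2-b_1\in(0,1)$, and take $n$ so large that $\eta_n<\tau$. For $t\in T_n$, $H_1(t)$ is the root of $\xi(t,y)=\tau$. On the middle half of $T_n$, the function $u(t)=H_1(t)/\eta_n-v_nt$ therefore satisfies

$$u+(1-\varepsilon_n)\zeta(u)=\tau/\eta_n-v_nt .$$

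The left-hand side is strictly increasing in $u$. For each integer $j$ it equals $2j$ at $u=2j$ and $2j-\varepsilon_n$ at $u=2j-1$. The right-hand side runs through an interval of length $4$. Hence there are $s_n<t_n$ and an integer $j$ with $u(s_n)=2j$, $u(t_n)=2j-1$ and $h_n:=t_n-s_n=\varepsilon_n/v_n$. It follows that

$$H_1(s_n)-H_1(t_n)=(1-\varepsilon_n)\eta_n\ge\tfrac12\,v_n^{-1/2}\,h_n^{(\gamma-1)/2}.$$

Since $h_n\to0$ and $\log v_n/\log(1/h_n)\to0$, no exponent greater than $(\gamma-1)/2$ is possible. □

*Remark 7* One range remains undecided. Consider a time-independent paramonotone cost that is $\beta$-Hölder, $0<\beta<1$, but does not satisfy (14), with $\alpha$-Hölder capacities and demands. The proof of Corollary 1, with $\omega(u)=L(u^\beta+u)$, gives continuity for almost every toll when $\alpha>1-\beta/2$. Theorem 5 shows that $\alpha\le1/(1+\beta)$ is not enough. We do not know the exact threshold for such costs.

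## References

1. Alberti, G., Ambrosio, L.: A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. **230**, 259–316 (1999)
2. Assouad, P.: Plongements lipschitziens dans $\mathbb R^n$. Bull. Soc. Math. France **111**, 429–448 (1983)
3. Azagra, D., Le Gruyer, E., Mudarra, C.: Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal. **274**, 3003–3032 (2018); arXiv:1706.02235
4. Barbagallo, A.: Regularity results for evolutionary nonlinear variational and quasi-variational inequalities with applications to dynamic equilibrium problems. J. Glob. Optim. **40**, 29–39 (2008)
5. Barbagallo, A., Cojocaru, M.G.: Continuity of solutions for parametric variational inequalities in Banach space. J. Math. Anal. Appl. **351**, 707–720 (2009)
6. Daniele, P., Maugeri, A., Oettli, W.: Time-dependent traffic equilibria. J. Optim. Theory Appl. **103**, 543–554 (1999)
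7. Ewald, G., Larman, D.G., Rogers, C.A.: The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika **17**, 1–20 (1970)
8. Georgiev, P.G.: Parameterized variational inequalities. J. Glob. Optim. **47**, 457–462 (2010)
9. Han, S., Pang, J.-S.: Continuous selections of solutions to parametric variational inequalities. SIAM J. Optim. **34**, 870–892 (2024)
10. Iusem, A.N.: On some properties of paramonotone operators. J. Convex Anal. **5**, 269–278 (1998)
11. Kinderlehrer, D., Stampacchia, G.: An Introduction to Variational Inequalities and Their Applications. Academic Press, New York (1980)
12. Leśniewski, A., Rzeżuchowski, T.: The Demyanov metric for convex, bounded sets and existence of Lipschitzian selectors. J. Convex Anal. **18**, 737–747 (2011)
13. Lu, S., Nie, Y.: Stability of user-equilibrium route flow solutions for the traffic assignment problem. Transp. Res. Part B **44**, 609–617 (2010)
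14. Maugeri, A., Scrimali, L.: Global Lipschitz continuity of solutions to parameterized variational inequalities. Boll. Unione Mat. Ital. (9) **2**, 45–69 (2009)
15. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
16. Mörters, P., Peres, Y.: Brownian Motion. Cambridge University Press, Cambridge (2010)
17. Mulmuley, K., Vazirani, U.V., Vazirani, V.V.: Matching is as easy as matrix inversion. Combinatorica **7**, 105–113 (1987)
18. Norton, A.: A critical set with nonnull image has large Hausdorff dimension. Trans. Amer. Math. Soc. **296**, 367–376 (1986)
19. Passacantando, M., Raciti, F.: Lipschitz continuity results for a class of parametric variational inequalities and applications to network games. Algorithms **16**, 458 (2023)
20. Pavlica, D., Zajíček, L.: On the directions of segments and $r$-dimensional balls on a convex surface. J. Convex Anal. **14**, 149–167 (2007)
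21. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
22. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. **1**, 514–517 (1935)
23. Yen, N.D.: Hölder continuity of solutions to a parametric variational inequality. Appl. Math. Optim. **31**, 245–255 (1995)
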